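\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\PB}{\Pi_{\mathcal{B}_N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{\bf Every polyhedral projection is a block of the projection onto the Birkhoff polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The projection onto doubly stochastic matrices is one of the most structured layers used to impose linear constraints in deep learning. Its constraints are totally unimodular and carry no data. We prove that it contains all the other polyhedral projection layers. Given a rational polyhedral set $\cP$, we construct in polynomial time a symmetric matrix with entries in a fixed finite set, with the following property. Add a small multiple of $(x,1)$ to its leading diagonal entries, for any real vector $x$, and take the nearest doubly stochastic matrix. The next diagonal entries then equal the projection of $x$ onto $\cP$, exactly, up to a known shift and scale. The same holds for an entire deep network with ReLU and projection layers, and we characterize all mappings that arise in this way at polynomial order. A block of the HS-Jacobian of this one projection is a conservative Jacobian of the represented mapping. The construction also shows that the nearest doubly stochastic matrix problem is P-complete for entries in a fixed finite set, and it gives unconditional lower bounds for exact unrolling.
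\end{abstract}

\section{Introduction}

A deep neural network (DNN) can be made to respect linear constraints by a projection layer
\begin{equation}\label{eq:proj}
\Pi_{\cP}(x):=\underset{y\in\cP}{\arg\min}\ \tfrac12\|y-x\|_2^2,\qquad \cP:=\{y\in\R^n\mid Ay\le a,\ By=b\}\neq\emptyset .
\end{equation}
Yang, Gu and Yuan \cite{YGY} proved that the HS-Jacobian \cite{HS,LST} is a conservative mapping \cite{BP} for $\Pi_\cP$, which justifies backpropagation through this layer. Two of their three applications, graph matching and manifold-constrained hyper-connections \cite{mHC}, use the Birkhoff polytope
\[
\cB_N:=\{X\in\R^{N\times N}\mid X\one=\one,\ X^\top\one=\one,\ X\ge0\}
\]
or its substochastic version. In their experiments the exact projection does better than unrolled approximations. This raises two questions that training theory does not address: what can such a layer compute, and can unrolling replace it?

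One would expect $\PB$ to be a very special case of \eqref{eq:proj}. It is a single-commodity flow problem with equal quadratic costs, its Jacobians are projectors onto cycle spaces of graphs, and it has a fast dedicated solver \cite{LST}. We show that it is the general case. For every rational $\cP$, there are a matrix $G$ of polynomial order $N$ and an integer $h$ such that
\begin{equation}\label{eq:intro}
\big[\PB\big(G+t\Diag(x,1,0,\dots,0)\big)-G\big]_{n+1+i,\,n+1+i}=2^{-h}t\,[\Pi_\cP(x)]_i
\end{equation}
for all $x\in\R^n$, all $i\le n$, and all $t\ge0$ with $t\|(x,1)\|_\infty$ below an absolute constant. No weight matrices surround the projection. The set $\cP$ is encoded in a graph of bounded degree, which determines $G$.

Earlier representation results for optimization layers adapt the constraints to the target. Amos and Kolter \cite{AK} express a ReLU layer as a quadratic program. Hempel, Goulart and Lygeros \cite{HGL} obtain every continuous piecewise affine mapping from a parametric program built from its pieces. For linear programming, universality within a structured class is known for two-commodity flows \cite{Itai} and three-way transportation polytopes \cite{DO}, neither of which is totally unimodular.

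A second line of work simulates circuits by minimizing an energy. Quadratic flow problems describe networks of resistors and diodes \cite{Dennis}, and Scellier and Mishra \cite{SM} show that such networks approximate ReLU networks. Their simulation is inexact because later layers act back on earlier ones. They make this effect small with conductances that decrease geometrically along the network. The simulation of circuits by quadratic programs in \cite{FGHS2} also perturbs the gates. For \eqref{eq:intro}, the backward action must vanish identically, although all conductances are equal.

A third line asks for exact feedforward circuits for optimization problems \cite{HSe,HL}. The recent paper \cite{VEF} derives polynomial-size $(\max,+,-)$ circuits for the optimal values of assignment and matching from efficient algorithms. One step of our proof is a conversion of this kind. We claim no priority for that step, and we prove the version that we need from the decomposition of Frank and Tardos \cite{FT}. Feedforward circuits alone cannot give \eqref{eq:intro}, as Theorem \ref{thm:lower}(c) shows. Feedback is needed, and it has to work in a medium that only attenuates signals.

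Our contributions are the following.
\begin{enumerate}
\item We embed every weakly coupled system of linear and ReLU equations, feedback included, exactly into one Birkhoff projection of linear order (Theorem \ref{thm:embed}).
\item We prove \eqref{eq:intro}, and we determine all mappings that can replace $\Pi_\cP$ in it (Theorem \ref{thm:main}). They include whole DNNs with projection layers, whose backward pass is then supplied by a single HS-Jacobian.
\item We prove that the Birkhoff projection is P-complete on matrices with entries in a fixed finite set, and we bound from below the depth and the bit length of exact unrollings (Theorem \ref{thm:lower}).
\end{enumerate}

Section \ref{sec:embed} describes the embedding and Section \ref{sec:univ} states the universality theorem. Section \ref{sec:lower} treats unrolling. The proofs are in the appendices.

\section{The Birkhoff projection as an exact circuit}\label{sec:embed}

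This section introduces the matrices $G$ and the equations that their projections solve. Write $t_+=\max\{t,0\}$, and fix
\[
D=2^{9},\qquad R=2^{23},\qquad \delta=1/R,\qquad \cV=\{-1\}\cup\{j/R\mid j=0,1,\dots,R\}.
\]
For $z\in\R^d$, the diagonal matrix $\Diag(z,0)\in\R^{N\times N}$ has $z$ in its first $d$ diagonal positions and zeros elsewhere.

\subsection{The definition of graph matrices and weakly coupled systems}

\begin{definition}
Take a simple graph on $\{1,\dots,N\}$ of maximum degree at most $R/2$, in which each edge is labelled \emph{plain} or \emph{rectified}. Let $\deg(i)$ count the plain edges at $i$. The associated \emph{graph matrix} $G\in\cV^{N\times N}$ is given by $G_{ii}=1-\deg(i)/R$ and, for $i\ne j$,
\[
G_{ij}=\begin{cases}1/R,& ij\text{ is a plain edge},\\ 0,& ij\text{ is a rectified edge},\\ -1,& ij\text{ is not an edge}.\end{cases}
\]
\end{definition}

\begin{definition}
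A \emph{weakly coupled system} of size $s$ with input $z\in\R^d$ is a system
\begin{equation}\label{eq:weak}
y_k=z_k\quad(k\le d),\qquad y_k=\psi_k\Big(\frac1D\sum_{j=1}^sW_{kj}y_j\Big)\quad(d<k\le s).
\end{equation}
Here $W\in\Z^{s\times s}$ has absolute row sums and absolute column sums at most $2$, and its first $d$ rows are zero. Each $\psi_k$ is either the identity or $t\mapsto t_+$, and $y_k$ is accordingly called a \emph{linear} or a \emph{ReLU} variable.
\end{definition}

The matrix $W$ need not be symmetric or triangular. By the contraction principle, \eqref{eq:weak} has a unique solution $y(z)$. It is positively homogeneous in $z$ and satisfies $\|y(z)\|_\infty=\|z\|_\infty$.

\subsection{The exact embedding}

\begin{theorem}\label{thm:embed}
For every weakly coupled system of size $s$ and every $N\ge2^{24}s$, one can construct in polynomial time a graph matrix $G$ of order $N$ such that
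\[
\big[\PB(G+\Diag(z,0))-G\big]_{kk}=D^{-2}y_k(z)
\]
for all $z\in\R^d$ with $\|z\|_\infty\le\delta$ and all linear variables $y_k$, $k>d$.
\end{theorem}

The proof is in Appendix \ref{app:embed}. It writes the dual objective of the projection, after eliminating auxiliary vertices, as a sum of nonnegative terms, one for each equation of \eqref{eq:weak}. All these terms vanish at the solution, so no gate exerts a force on the gates that feed it. A ReLU is enforced by a Fenchel--Young gap, a device also used in lifted training \cite{GAE}. The gap is chosen so that its cross term cancels, and what remains can be assembled from identical edges.

\section{The universality of the Birkhoff projection layer}\label{sec:univ}

We now identify the mappings that graph matrices of polynomial order represent.

\subsection{The characterization of representable mappings}

\begin{definition}
A continuous mapping $f:\R^n\to\R^m$ has \emph{height at most $L$} if, for every $x$ and $i$, we have $f_i(x)=p^\top(x,1)/q$ for some $p\in\Z^{n+1}$ and some integer $q\ge1$ with $\|p\|_\infty,q\le2^L$. A family of such mappings, indexed by instances of size $\nu$, is \emph{tractable} if
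\begin{enumerate}
\item $n$, $m$ and $L$ are bounded by a polynomial in $\nu$;
\item for every $b$, a Boolean circuit of size polynomial in $\nu$ and $b$ evaluates $f$ exactly at all rational points of encoding length at most $b$.
\end{enumerate}
\end{definition}

Thus $f$ is piecewise affine with short coefficients, and it may have exponentially many pieces. The second condition concerns only rational points, whereas the next theorem is an identity at all real points.

\begin{theorem}\label{thm:main}
For a family of mappings $f:\R^n\to\R^m$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] The family is tractable.
\item[(ii)] For each $f$ there are integers $N\ge n+m+1$ and $h\ge0$, both polynomially bounded in $\nu$, and a graph matrix $G$ of order $N$ such that
\begin{equation}\label{eq:main}
\big[\PB\big(G+t\Diag(x,1,0)\big)-G\big]_{n+1+i,\,n+1+i}=2^{-h}t\,f_i(x)
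\end{equation}
for all $x\in\R^n$, $i=1,\dots,m$ and $0\le t\le\delta/\|(x,1)\|_\infty$.
\end{enumerate}
If the Boolean circuits in (i) can be constructed in polynomial time, then so can $G$ and $h$.
\end{theorem}

The proof is in Appendix \ref{app:main}. The obstacle specific to this setting is exact division by an integer $\beta$ that depends on $x$. A feedback loop of gain $g$ divides by $1-g$, but a loop of length $\ell$ in \eqref{eq:weak} carries the factor $D^{-\ell}$. We therefore write $D^\ell=k\beta+\gamma$ with $0\le\gamma<\beta$. The tiny gain $\gamma/D^\ell$ divides by $k\beta/D^\ell$, and the unwanted factor $k$ is cancelled by a multiplication before the loop.

\begin{corollary}\label{cor:layers}
For each of the following mappings, a representation \eqref{eq:main} can be computed in time polynomial in the encoding length of its data:
\begin{enumerate}
\item[(a)] the projection onto a nonempty rational polyhedral set;
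\item[(b)] a feedforward DNN of any depth made of rational affine layers, ReLU layers and projection layers onto nonempty rational polyhedral sets;
\item[(c)] the projection onto the matching polytope of an arbitrary graph.
\end{enumerate}
\end{corollary}

Part (c) shows that the representation does not come from an extended formulation. Indeed, the matching polytope of the complete graph is not a linear image of an affine section of any Birkhoff polytope of polynomial order \cite{Roth}.

\begin{remark}
Without a size bound, real coefficients are allowed as well. Each coordinate of a continuous piecewise affine mapping is a max--min expression in its affine pieces \cite{Ov}. Take the values of these pieces as the input $z$, and apply Theorem \ref{thm:embed} to the layered circuit of the expression (Appendix \ref{app:circuits}). Hence, on a bounded set, \emph{every} continuous piecewise affine mapping is one Birkhoff projection between two affine mappings.
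\end{remark}

\subsection{The backward pass through the HS-Jacobian}

The matrices $G+t\Diag(x,1,0)$ form a low-dimensional affine set, on which $\PB$ may be nowhere differentiable. The conservativity theorem of \cite{YGY} still applies there.

\begin{corollary}\label{cor:hs}
Suppose that \eqref{eq:main} holds, and fix $t\in(0,\delta]$. On the box $\|x\|_\infty<\delta/t$, the mapping
\[
x\mapsto\Big\{2^h\big(J_{(n+1+i,\,n+1+i),(j,j)}\big)_{i\le m,\ j\le n}\ \Big|\ J\in\partial_{HS}\PB\big(G+t\Diag(x,1,0)\big)\Big\}
\]
is conservative for $f$. In particular, its only value is the Jacobian of $f$ at almost every $x$ in the box.
\end{corollary}

So in exact arithmetic, the forward and backward operations studied in \cite{LST} for the Birkhoff polytope suffice for every rational projection layer.

\section{The limits of unrolling the Birkhoff projection}\label{sec:lower}

Since the order in Theorem \ref{thm:embed} is linear, lower bounds for circuits pass to the Birkhoff projection with only a constant-factor loss in the size parameter.

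\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following statements hold, with $N$ sufficiently large in (b) and (c).
\begin{enumerate}
\item[(a)] Given a symmetric $Y\in\cV^{N\times N}$ and an index $k$, deciding whether $[\PB(Y)]_{kk}>Y_{kk}$ is P-complete under logarithmic-space reductions.
\item[(b)] If a ReLU network with real weights and $\lambda$ hidden layers of width at most $w$ equals $\PB$ on $[-1,1]^{N\times N}$, then $\lambda\log_2(w+1)\ge cN$.
\item[(c)] If a straight-line program with operations $+,-,\times,\max$ and rational constants equals $\PB$ on $\cV^{N\times N}$, then its constants have total bit length at least $2^{cN}$. This covers rational ReLU networks of every depth.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. Part (a) contrasts with linear optimization over $\cB_N$, which has fast randomized parallel algorithms for such entries \cite{MVV}. The classical P-completeness proof for maximum flow uses exponentially large capacities \cite{GSS}. Part (b) uses the sawtooth function of Telgarsky \cite{Tel}. Denominators of weights were used for depth lower bounds in \cite{AHM}.

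\begin{remark}\label{rem:apps}
The three constraint families of \cite{YGY} do not behave alike. The square partial matching polytope, with total mass bound $N$, satisfies \eqref{eq:main} after $\one\one^\top$ is added to the matrix being projected. The portfolio polytope is not universal in polynomial dimension, even between arbitrary real affine mappings. Both facts are proved in Appendix \ref{app:lower}.
\end{remark}

\section{Conclusion and discussion}

Near a matrix defined by a graph of bounded degree, the Birkhoff projection reproduces any prescribed rational polyhedral projection, and any network of such layers, exactly and at polynomial order. These results concern exact arithmetic. The factor $2^{-h}$ is exponentially small and our constants are large, so the construction is not proposed as a floating-point method, and Theorem \ref{thm:lower} does not exclude good low-accuracy unrollings. We leave open whether $\PB$ has exact ReLU networks of polynomial size when real weights of unlimited precision are allowed.

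\appendix

\section{Preliminaries}

\subsection{Polyhedral projections}

Assume, after deleting redundant equations, that $B$ has full row rank. The optimality conditions of \eqref{eq:proj} admit a multiplier supported on an index set $K$ for which $H_K=[A_K^\top\ B^\top]$ has full column rank \cite{HS}. For this $K$, which depends on $x$,
\begin{equation}\label{eq:piece}
\Pi_\cP(x)=J_Kx+H_K(H_K^\top H_K)^{-1}\begin{pmatrix}a_K\\ b\end{pmatrix},\qquad J_K=I-H_K(H_K^\top H_K)^{-1}H_K^\top .
\end{equation}
The HS-Jacobian $\partial_{HS}\Pi_\cP(x)$ consists of the matrices $J_K$ over all such sets $K$ of active constraints. By Cramer's rule, $\Pi_\cP$ has height polynomial in the encoding length of $\cP$. At rational points it can be evaluated exactly in polynomial time \cite{KTK}.

A set-valued mapping $\mathcal J$ with closed graph and nonempty, locally bounded values is \emph{conservative} for a locally Lipschitz $f$ if, along every absolutely continuous curve, $\frac{d}{d\tau}f(x(\tau))=J\dot x(\tau)$ for almost every $\tau$ and all $J\in\mathcal J(x(\tau))$. Conservative mappings obey the chain rule and equal the Jacobian almost everywhere \cite{BP}. The HS-Jacobian is conservative for $\Pi_\cP$ \cite[Theorem 2]{YGY}.

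\subsection{Simultaneous Diophantine approximation}

\begin{lemma}[Proposition 1.39 of \cite{LLL}]\label{lem:lll}
Given $w\in\mathbb Q^d$ and a rational $\varepsilon\in(0,1)$, one can find in polynomial time $v\in\Z^d$ and an integer $q$ such that $1\le q\le2^{d(d+1)/4}\varepsilon^{-d}$ and $\|qw-v\|_\infty\le\varepsilon$.
\end{lemma}

\subsection{Layered circuits}\label{app:circuits}

A \emph{circuit} is an acyclic program with real inputs, the constant $0$, and the operations $u+w$, $u-w$ and $u_+$. Circuits are positively homogeneous. They compute $\max$ and $\min$ with $O(1)$ gates, and multiplication by $2^k$ with $k$ gates.

In a \emph{layered} circuit the inputs have level $0$. Every other gate applies the identity or the ReLU to a signed sum of at most two gates of the preceding level. Every gate is read at most twice, counted with multiplicity, and the outputs are identity-type gates of the last level. Every circuit can be made layered with a polynomial increase in size. First insert copies along the wires that skip levels, and then insert binary trees of copies, all of the same depth, between consecutive levels.

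If we divide the value of each gate of level $j$ by $D^j$, the equations of a layered circuit become a weakly coupled system.

\section{Details of Theorem \ref{thm:embed}}\label{app:embed}

\subsection{Supporting lemmas}

The \emph{energy} of a labelled graph is the convex $C^1$ function
\[
\mathcal E(v)=\sum_i v_i^2+\frac12\sum_{ij\text{ plain}}(v_i+v_j)^2+\frac12\sum_{ij\text{ rectified}}(v_i+v_j)_+^2,
\]
where each edge is counted once.

\begin{lemma}\label{lem:kkt}
Let $G$ be a graph matrix and let $u\in\R^N$ satisfy $\|u\|_\infty\le\delta$. If $v$ minimizes $\mathcal E(v)+u^\top v$ and $\|v\|_\infty\le\delta/2$, then
\[
\PB(G+\Diag(u))=X:=\big(G+\Diag(u)+v\one^\top+\one v^\top\big)_+,
\]
and $X_{ii}=G_{ii}+u_i+2v_i$ for all $i$.
\end{lemma}

\begin{proof}
Before the positive part is taken, the diagonal entries are at least $1/2-2\delta>0$. The entries of plain edges are nonnegative, and those of non-edges are negative. Hence row $i$ of $X$ sums to
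\[
1+u_i+2v_i+\sum_{j:\,ij\text{ plain}}(v_i+v_j)+\sum_{j:\,ij\text{ rectified}}(v_i+v_j)_+=1+u_i+\partial_i\mathcal E(v)=1 .
\]
As $X$ is symmetric, $X\in\cB_N$. Moreover, $X$ minimizes $\frac12\|Z-G-\Diag(u)\|_F^2-\langle v\one^\top+\one v^\top,Z\rangle$ over all $Z\ge0$, and the second term is constant on $\cB_N$.
\end{proof}

\begin{lemma}\label{lem:gadget}
Let $H$ be a symmetric matrix with even integer entries such that $H_{ii}\ge2+11\sum_{j\ne i}|H_{ij}|$, and let $n_i$ be nonnegative integers. There is a labelled graph whose vertices include the indices of $H$, called \emph{terminals}, such that minimizing $\mathcal E$ over the other coordinates gives
\[
\tfrac12v^\top Hv+\tfrac13\sum_in_i(v_i)_+^2 .
\]
The minimizing coordinates are at most $\max_i|v_i|$ in absolute value. Terminal $i$ has degree at most $15\sum_{j\neq i}|H_{ij}|+\frac32H_{ii}+n_i$. Every other vertex has degree at most $2$ and is adjacent to a terminal.
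\end{lemma}

\begin{proof}
We use four gadgets, each with its own new vertices $o$ and $o'$. The last column gives the contribution of the new vertices and edges to $\mathcal E$ after minimization.
\begin{center}\small
\begin{tabular}{lll}
\toprule
Gadget & Minimizer & Contribution\\
\midrule
plain edge $io$ & $v_o=-v_i/3$ & $v_i^2/3$\\
rectified edge $io$ & $v_o=-(v_i)_+/3$ & $(v_i)_+^2/3$\\
plain path $i,o,j$ & $v_o=-(v_i+v_j)/4$ & $(3v_i^2-2v_iv_j+3v_j^2)/8$\\
plain path $i,o,o',j$ & $v_o=(v_j-4v_i)/15,\ v_{o'}=(v_i-4v_j)/15$ & $(11v_i^2+2v_iv_j+11v_j^2)/30$\\
\bottomrule
\end{tabular}
\end{center}
For each pair $i<j$, use $4|H_{ij}|$ short paths if $H_{ij}<0$, and $15H_{ij}$ long paths if $H_{ij}>0$. This produces the off-diagonal entries of $H$. After the term $v_i^2$ of the terminal itself is counted, the diagonal entry $H_{ii}$ is still short by
\[
r_i=H_{ii}-2-3\sum_{j\ne i}(-H_{ij})_+-11\sum_{j\neq i}(H_{ij})_+,
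\]
which is an even nonnegative integer. Attach $3r_i/2$ plain edges and $n_i$ rectified edges to $i$. The remaining assertions can be read from the table.
\end{proof}

\subsection{The proof of Theorem \ref{thm:embed}}

\begin{proof}
\emph{Step 1: an energy that vanishes at the solution.} Let
\[
\varphi(a,b)=\tfrac14(a^2+b^2)+\tfrac34(a_+^2+b_+^2)+ab .
\]
This function is nonnegative. That is clear if $ab\ge0$. It equals $(a+b/2)^2$ if $a\ge0\ge b$, and $(a/2+b)^2$ if $b\ge0\ge a$. For $p\in\R$, put $(a,b)=(p/3,-2p/3)$ if $p\ge0$, and $(a,b)=(2p/3,-p/3)$ if $p\le0$. In both cases
\begin{equation}\label{eq:relu}
\varphi(a,b)=0,\qquad a-b=p,\qquad -a-2b=p_+ .
\end{equation}

Introduce a coordinate $a_k$ for each variable of \eqref{eq:weak}, and a further coordinate $b_k$ for each ReLU variable. Let $v$ collect these coordinates, with $a_1,\dots,a_s$ first. Define matrices $S$ and $O$ by
\[
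\big((Sv)_k,(Ov)_k\big)=\begin{cases}(-a_k,\,-a_k),&k\le d,\\ (a_k,\,a_k),&y_k\text{ linear},\\ (a_k-b_k,\,-a_k-2b_k),&y_k\text{ ReLU}.\end{cases}
\]
Put $T=D^{-1}WO$ and $z'=z/(2D^2)$, and set
\[
\Psi(v)=\tfrac12\|Sv-Tv-(z',0)\|_2^2+\sum_{k\text{ ReLU}}\varphi(a_k,b_k)\ \ge0 .
\]
Let $y=y(z')$ and $p=D^{-1}Wy$. Define $v^*$ by $a_k=-z_k'$ for the inputs, by $a_k=y_k$ for the linear variables, and by \eqref{eq:relu} with the value $p_k$ for the ReLU variables. Then $Ov^*=y$, $Tv^*=p$ and $Sv^*=p+(z',0)$. Hence $\Psi(v^*)=0$, so $v^*$ minimizes $\Psi$. Also $\|v^*\|_\infty\le\|z'\|_\infty\le\delta/2$.

\emph{Step 2: realization by a graph.} The cross term $ab$ cancels in
\[
\tfrac12(a-b)^2+\varphi(a,b)=\tfrac34(a^2+b^2)+\tfrac34(a_+^2+b_+^2).
\]
Let $I$ index the coordinates that belong to ReLU variables. Since the first $d$ rows of $T$ vanish,
\begin{equation}\label{eq:energy}
2D^2\Psi(v)=\tfrac12v^\top Hv+\tfrac32D^2\sum_{i\in I}(v_i)_+^2+\sum_{k\le d}z_ka_k+\text{const},
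\end{equation}
where
\[
H=2D^2(\Lambda+\Delta),\qquad \Delta=T^\top T-S^\top T-T^\top S,
\]
and $\Lambda$ is diagonal with entries $3/2$ on $I$ and $1$ elsewhere. The matrix $H$ does not depend on $z$. Its entries are even integers, because $D^2\Delta$ is integral.

Let $\|\cdot\|_*$ denote the largest absolute row or column sum. It is submultiplicative and invariant under transposition. We have $\|S\|_*\le2$, $\|O\|_*\le3$ and $\|T\|_*\le6/D$. Therefore $\|\Delta\|_*\le24/D+36/D^2\le25/D$, and
\[
\sum_{j\ne i}|H_{ij}|\le50D,\qquad H_{ii}\le3D^2+50D,\qquad H_{ii}-11\sum_{j\ne i}|H_{ij}|\ge2D^2-550D>2 .
\]
Apply Lemma \ref{lem:gadget} with $n_i=9D^2/2$ for $i\in I$ and $n_i=0$ otherwise. The degrees are at most $9D^2+825D\le11D^2<R/2$. There are at most $2s(1+11D^2)\le2^{24}s$ vertices. Add isolated vertices to reach order $N$, and let $G$ be the graph matrix.

\emph{Step 3: the projection.} Let $u=(z,0)\in\R^N$. By \eqref{eq:energy} and Lemma \ref{lem:gadget}, the vector $v^*$ extends to a minimizer of $\mathcal E(v)+u^\top v$ with all entries at most $\delta/2$ in absolute value. For a linear variable $y_k$, Lemma \ref{lem:kkt} gives $X_{kk}-G_{kk}=2y_k(z')=D^{-2}y_k(z)$.
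\end{proof}

\section{Details of Theorem \ref{thm:main}}\label{app:main}

Let the family be tractable. Until the assembly of the system we work with one coordinate of the mapping, still denoted by $f$. Put
\[
d=n+1,\qquad \Theta=2d\,4^L,\qquad Q=2^{d^2}(4\Theta)^d,\qquad \kappa=2\Theta Q .
\]
Let $P$ and $E$ be the least integers with $2^P\ge8\Theta Q$ and $2^E>d\,2^LQ^d$. The numbers $\log Q$, $P$ and $E$ are polynomially bounded.

\subsection{Supporting lemmas}

For $u\in\R^d$ with $u_d>0$, let $F(u)=u_df(u_1/u_d,\dots,u_n/u_d)$. A \emph{piece} is a vector $\pi=p/q$ as in the definition of height, and it is \emph{active} at $u$ if $F(u)=\pi^\top u$. The function $F$ is a continuous selection of finitely many linear functions on a convex set, so it is Lipschitz. Define
\[
\cN=\{g\in\Z^d\mid\|g\|_1\le\Theta\},\qquad C(z)=\{u\in\R^d\mid\sign(g^\top u)\in\{0,\sign(g^\top z)\}\ \ \forall g\in\cN\}.
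\]
The set $C(z)$ is a convex cone containing $z$. The set $\cN$ contains the unit vector $e_d$ and a positive multiple of the difference of any two pieces.

\begin{lemma}\label{lem:eval}
Let $z_d>0$ and let $\pi$ be active at $z$. Then, for every $u\in C(z)\cap\Z^d$,
\[
\pi^\top u=F((\kappa+1)u+e_d)-F(\kappa u+e_d).
\]
\end{lemma}

\begin{proof}
We first show that $\pi$ is active at every $w\in C(z)$ with $w_d>0$. On the half-open segment $[z,w)$, each $g\in\cN$ has constant sign. So every other piece agrees with $\pi$ either everywhere or nowhere on this segment. The set where $\pi$ is active is then both open and closed in the segment, and it contains $z$. By connectedness and continuity, $\pi$ is active at $w$.

Since $e_d\in\cN$, we have $u_d\ge0$. Let $z'=\kappa u+e_d$ and let $\pi'$ be active at $z'$. As $\kappa>\Theta$, the sign of $g^\top z'$ equals that of $g^\top u$ whenever $g\in\cN$ and $g^\top u\ne0$. Thus $u\in C(z')$. The first paragraph now gives, for all $\tau\ge0$,
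\[
F(z+\tau u)=\pi^\top(z+\tau u),\qquad F(z'+\tau u)=\pi'^\top(z'+\tau u).
\]
The difference of the left sides stays bounded as $\tau\to\infty$, because $F$ is Lipschitz. Hence $\pi^\top u=\pi'^\top u=F(z'+u)-F(z')$.
\end{proof}

The recursion in the next lemma is that of Frank and Tardos \cite{FT}.

\begin{lemma}\label{lem:ft}
Let $r_1=z=(x,1)$ and write $M_i=\|r_i\|_\infty$. As long as $M_i>0$, choose any integer $q_i\in[1,Q]$ and any $v_i\in\Z^d$ with
\begin{equation}\label{eq:dio}
\|q_ir_i/M_i-v_i\|_\infty\le1/(2\Theta),
\end{equation}
and set $r_{i+1}=q_ir_i-M_iv_i$. Then $\|v_i\|_\infty\le Q$, $M_{i+1}\le M_i$, and the recursion reaches $0$ after at most $d$ steps. Moreover,
\[
f(x)=\sum_{i:\,M_i>0}M_i\,\frac{\alpha_i}{\beta_i},
\]
where $\alpha_i,\beta_i$ are integers with $|\alpha_i|<2^E$ and $1\le\beta_i<2^E$. They are computed from $(q_j,v_j)_{j\le i}$ by a Boolean circuit of polynomial size that does not depend on $x$.
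\end{lemma}

\begin{proof}
The bounds on $v_i$ and $M_{i+1}$ follow from \eqref{eq:dio}. If a coordinate of $r_i$ is $0$ or $\pm M_i$, integrality forces the same coordinate of $v_i$ to be $0$ or $\pm q_i$, respectively. That coordinate of $r_{i+1}$ then vanishes. So the support shrinks at each step, and
\[
z=\sum_{i:\,M_i>0}\frac{M_i}{q_1\cdots q_i}\,v_i .
\]

Put $u_0=0$ and $u_i=\kappa u_{i-1}+v_i$. We claim that $u_i\in C(z)$. Let $g\in\cN$ satisfy $g^\top u_i\neq0$, and let $j\le i$ be the first index with $g^\top v_j\ne0$. Then
\[
q_1\cdots q_j\,g^\top z=M_j\,g^\top v_j+g^\top r_{j+1},\qquad |g^\top r_{j+1}|\le M_j/2,
\]
so $g^\top z$ has the sign of $g^\top v_j$. The same is true of $g^\top u_i=\sum_{l=j}^i\kappa^{i-l}g^\top v_l$, because $|g^\top v_l|\le\Theta Q<\kappa-1$. This proves the claim.

Let $\pi$ be active at $z$. By Lemma \ref{lem:eval}, the number $\pi^\top v_i=\pi^\top u_i-\kappa\pi^\top u_{i-1}$ is obtained from four evaluations of $f$. The evaluation points are rational, have polynomial encoding length, and depend only on $v_1,\dots,v_i$. Let $\alpha_i/\beta_i$ be $\pi^\top v_i/(q_1\cdots q_i)$ in lowest terms. Then $|\alpha_i|\le d\,2^LQ$ and $\beta_i\le2^LQ^d$, and $f(x)=\pi^\top z$ gives the stated sum.
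\end{proof}

\begin{lemma}\label{lem:band}
Let $z\in\R^d$, let $U\ge1$ be an integer and put $\Gamma=2\,d!\,U^d$. The nonzero numbers $|g^\top z|$ with $g\in\Z^d$ and $\|g\|_\infty\le U$ are covered by at most $d$ intervals of the form $[\mu/\Gamma,\mu]$.
\end{lemma}

\begin{proof}
Otherwise a greedy choice gives $d+1$ positive values $\mu_j=|g_j^\top z|$ with $\mu_{j+1}<\mu_j/\Gamma$. By Cramer's rule there is a nontrivial integer relation $\sum_jn_jg_j=0$ with $|n_j|\le\Gamma/2$. For the first $j$ with $n_j\ne0$ we get the contradiction
\[
\mu_j\le\frac\Gamma2\sum_{l>j}\mu_l<\frac{\Gamma}{2(\Gamma-1)}\mu_j\le\mu_j .\qedhere
\]
\end{proof}

We now construct the division loop. Let
\[
\clip(w,c)=\max\{-c,\min\{w,c\}\},\qquad \Phi(w,c_0,\dots,c_{E-1})=\sum_{j=0}^{E-1}2^j\clip(w,c_j).
\]
Fix a layered circuit of polynomial size with inputs $(w,c)$ and outputs $\Phi(w,c)$ and $w$. Let $\ell-1$ be its depth. By adding levels of copies we may assume $D^\ell\ge2^{E+1}$. The number $\ell$ depends only on $E$.

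\begin{lemma}\label{lem:div}
For all real $w_0$ and $c$, the equation
\begin{equation}\label{eq:loop}
w=w_0+D^{-\ell}\Phi(w,c)
\end{equation}
has a unique solution. Let $M\ge0$, and let $\alpha,\beta$ be integers with $|\alpha|<2^E$ and $1\le\beta<2^E$. Write $D^\ell=k\beta+\gamma$ with integers $k$ and $0\le\gamma<\beta$, and let $\gamma_0,\dots,\gamma_{E-1}$ be the binary digits of $\gamma$. If
\begin{equation}\label{eq:data}
w_0=\alpha kM,\qquad c_j=2^ED^\ell\gamma_jM,
\end{equation}
then the solution is $w^*=D^\ell M\alpha/\beta$.
\end{lemma}

\begin{proof}
The right side of \eqref{eq:loop} is $\frac12$-Lipschitz in $w$, which gives existence and uniqueness. Since $|w^*|\le2^ED^\ell M$, we have $\clip(w^*,c_j)=\gamma_jw^*$, and so $\Phi(w^*,c)=\gamma w^*$. Finally $(1-\gamma D^{-\ell})w^*=k\beta D^{-\ell}w^*=w_0$.
\end{proof}

\subsection{The proof of Theorem \ref{thm:main}}

\begin{proof}[Proof that (i) implies (ii)]
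\emph{Step 1: bits at a real scale.} For $M>0$, we store a bit $\sigma$ \emph{at scale $M$} as the number $\sigma M$. Then AND, OR and NOT are computed by $\min$, $\max$ and $u\mapsto M-u$, so Boolean circuits are simulated with constant overhead. The operation $\min\{\cdot,M'\}$ moves a bit to any scale $M'\in[0,M]$. If $|r|\le M$, then $\clip(r,\sigma M)=\sigma r$. Hence a circuit can multiply such an $r$ by an integer whose digits are stored at scale $M$. Signed integers are stored as differences of nonnegative ones.

Let $\xi\le2^{-P}$ be a power of $2$. The \emph{test}
\[
\chi(\rho)=\min\{M,(\rho/\xi-M)_+\}
\]
returns $0$ if $\rho\le\xi M$, and it returns $M$ if $\rho\ge2\xi M$. We call it \emph{ambiguous} if $\xi M<\rho<2\xi M$. Given $|\rho_0|\le M$, compute
\[
\sigma_lM=\chi(\rho_{l-1}),\qquad \rho_l=2\rho_{l-1}-(2\sigma_l-1)M,\qquad l=1,\dots,P .
\]
Suppose that no test is ambiguous. Then each $\sigma_l$ is a bit, and induction gives $-M\le\rho_l\le(1+2^l\xi)M$. Since $\rho_P=2^P\big(\rho_0-M\sum_l(2\sigma_l-1)2^{-l}\big)$, we obtain
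\begin{equation}\label{eq:digits}
\Big|\frac{\rho_0}{M}-\sum_{l=1}^P(2\sigma_l-1)2^{-l}\Big|\le2^{-P}+\xi\le\frac1{4\Theta Q}.
\end{equation}

\emph{Step 2: one run.} The \emph{run with threshold $\xi$} is a circuit with input $r_1=z$ and $d$ stages. Stage $i$ does the following.
\begin{enumerate}
\item It computes $M_i=\|r_i\|_\infty$ and moves the digits of $(q_j,v_j)_{j<i}$ to scale $M_i$.
\item It extracts the bits $\sigma_1,\dots,\sigma_P$ for each coordinate of $r_i$.
\item It simulates Boolean circuits at scale $M_i$. They apply Lemma \ref{lem:lll}, with $\varepsilon=1/(4\Theta)$, to the approximation \eqref{eq:digits} of $r_i/M_i$, which gives $(q_i,v_i)$. They then compute $\alpha_i,\beta_i$ as in Lemma \ref{lem:ft}, and the corresponding integers $\alpha_ik$ and $\gamma$ of Lemma \ref{lem:div}.
\item It computes $r_{i+1}=q_ir_i-M_iv_i$, and it outputs the data \eqref{eq:data} for $(M_i,\alpha_i,\beta_i)$.
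\end{enumerate}
The output of each stage feeds its own copy of \eqref{eq:loop}. The \emph{result} of the run is the sum of the $d$ solutions. No stage uses any of these solutions.

Fix $z=(x,1)$, and call the run \emph{good} if none of its tests is ambiguous. In a good run, a stage with $M_i>0$ satisfies \eqref{eq:dio}, since the error is at most $1/(4\Theta)+Q/(4\Theta Q)$. In particular $M_{i+1}\le M_i$, so the next change of scale is valid. If $M_i=0$, then $r_i$ and all the rescaled digits are zero. The stage then outputs zero, and the solution of its loop is zero. By Lemmas \ref{lem:ft} and \ref{lem:div}, the result of a good run is $D^\ell f(x)$.

\emph{Step 3: most runs are good.} We protect the bit extraction by a median, as in \cite{FGHS1}. Put $U=2^{P+1}(2Q)^d$ and take $\Gamma$ from Lemma \ref{lem:band}. Let $\tau$ be the least integer with $2^\tau\ge2\Gamma^2$. We use the runs with thresholds
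\[
\xi_j=2^{-P-j\tau},\qquad j=1,\dots,2d^2+1 .
\]
Suppose that run $j$ is not good, and consider its first ambiguous test, with argument $\rho$ and scale $M_i>0$. All earlier operations worked as described. By induction, $M_i$ and the coordinates of $r_i$ have the form $g^\top z$ with $g\in\Z^d$ and $\|g\|_\infty\le(2Q)^{i-1}$. So $\rho$ has this form with $\|g\|_\infty\le U$.

By Lemma \ref{lem:band}, the quotient $\rho/M_i\in(\xi_j,2\xi_j)$ lies in one of at most $d^2$ intervals $[\theta/\Gamma,\theta\Gamma]$. These intervals depend on $z$ but not on $j$. Each of them meets at most one of the intervals $(\xi_j,2\xi_j)$, because points from two different such intervals differ by a factor greater than $2^{\tau-1}\ge\Gamma^2$. Hence at most $d^2$ runs fail to be good. The median of the results is therefore $D^\ell f(x)$, for every $x\in\R^n$.

\emph{Step 4: assembly of a weakly coupled system.} Carry out this construction for all $m$ coordinates of the mapping, with the same parameters. Put all the runs into one layered circuit of polynomial size, with depth $\ell_1$.

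For each copy of \eqref{eq:loop}, place at level $\ell_1+1$ a linear variable $w$ and copies of the $c_j$. These are the inputs of a copy of the fixed circuit for $(\Phi,w)$, whose outputs lie at level $\ell_1+\ell$. The output copies of $w$ feed a last layered circuit, which forms the sums and then takes the medians by sorting. Let $\ell_2\ge\ell$ be its final level.

Now divide each variable of level $j$ by $D^j$, and mark the new variables with a tilde. The equations of the ordinary gates take the form \eqref{eq:weak}. Since $w_0$, $w$ and $\Phi$ have levels $\ell_1$, $\ell_1+1$ and $\ell_1+\ell$, equation \eqref{eq:loop} becomes
\[
\tilde w=D^{-1}(\tilde w_0+\tilde\Phi),
\]
which has the same form. Every variable reads at most two variables and is read at most twice. We thus have a weakly coupled system of polynomial size. Number its outputs $d+1,\dots,d+m$. They are linear variables and satisfy $y_{d+i}(x,1)=D^{\ell-\ell_2}f_i(x)$.

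Apply Theorem \ref{thm:embed} with the input $t(x,1)$. Positive homogeneity gives \eqref{eq:main} with $2^h=D^{\ell_2-\ell+2}$. Given the Boolean circuits for $f$, every step of the construction takes polynomial time.
\end{proof}

\begin{proof}[Proof that (ii) implies (i)]
Locally in $x$ we can use a fixed $t>0$ in \eqref{eq:main}, so $f$ is continuous. Fix $x$ and put $Z=\Diag(x,1,0)$. One of the finitely many formulas \eqref{eq:piece} for $\PB$ is valid at $G+tZ$ along a sequence $t\downarrow0$, and hence also at $t=0$. Subtracting the case $t=0$ of \eqref{eq:main} gives $f_i(x)=2^h[J_KZ]_{d+i,d+i}$. Thus $f$ has polynomial height. At a rational $x$, we evaluate \eqref{eq:main} with $t=\delta/\|(x,1)\|_\infty$ by the algorithm of \cite{KTK}. With $G$ and $h$ built in, this gives Boolean circuits of polynomial size.
\end{proof}

\subsection{The proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:layers}]
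By Theorem \ref{thm:main}, it suffices to check polynomial height and polynomial-time evaluation. For (a), both were recalled after \eqref{eq:piece}.

For (b), a ReLU layer is the projection onto an orthant. Each affine piece of the network, or of an initial part of it, is a composition of polynomially many affine mappings of polynomial encoding length. Clearing the denominators of each factor shows that the composition has polynomial encoding length too. This bounds the height. It also bounds all intermediate values on a rational input, so evaluation layer by layer takes polynomial time.

For (c), the matching polytope is full-dimensional, is described by inequalities with polynomially bounded integer coefficients, and has a polynomial-time separation algorithm \cite{GLS}. Formula \eqref{eq:piece} involves at most $n$ of these inequalities, so the height is polynomial. The ellipsoid method and strong convexity give the projection of a rational point to polynomially many bits in polynomial time. Continued fractions then recover it exactly \cite{GLS}.
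\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hs}]
By \eqref{eq:main}, on the box the mapping $f$ is the composition of an affine mapping, $\PB$, and another affine mapping. Apply the chain rule for conservative mappings to $\partial_{HS}\PB$. The factors $t$ and $t^{-1}$ cancel.
\end{proof}

\section{Details of Theorem \ref{thm:lower}}\label{app:lower}

In the proof of Theorem \ref{thm:embed} we have $H_{ii}>2$, so every terminal has a plain edge. Consequently $G+\delta\Diag(z,0)$ has entries in $[-1,1]$ for $z\in[0,1]^d$, and entries in $\cV$ for $z\in\{0,1\}^d$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) The problem is in P by \cite{KTK}. The value problem for monotone Boolean circuits remains P-complete when the gates are arranged in levels, read only the preceding level, and have fan-in and fan-out at most two \cite[Appendix A.1]{GHR}.

Given such an instance, take one real input $z$. A tree of copies supplies $z$ for each true input and $0$ for each false input. Replace AND and OR by layered circuits for $\min$ and $\max$ that have equal constant depth and read each argument once. The output is $z$ if the instance is true and $0$ otherwise. Theorem \ref{thm:embed} with $z=\delta$ gives the required matrix $Y$ and index $k$. Each entry of $H$ is a sum of boundedly many nonzero terms, and each gadget has bounded multiplicity. So the reduction runs in logarithmic space.

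(b) The mapping $(x,\tau)\mapsto(2\min\{x,\tau-x\},\tau)$ has a layered circuit of constant size. Its $k$th iterate has one of size $O(k)$. For $\tau=1$, the first coordinate of this iterate has $2^k$ affine pieces on $[0,1]$. By Theorem \ref{thm:embed}, an entry of $\PB$ has at least $2^{cN}$ affine pieces along a segment in $[-1,1]^{N\times N}$. On the other hand, a layer of $w$ ReLUs cuts each existing interval of linearity into at most $w+1$ parts. So the network has at most $(w+1)^\lambda$ pieces along that segment.

(c) Let $m$ be the largest integer with $2^{24}(2m+1)\le N$, and let $p\le2^m$ be an odd prime. Among the $2^{m+1}$ polynomials of degree at most $m$ with coefficients in $\{0,1\}$, two take the same value at $D^{-2}$ modulo $p$. Dividing their difference by its lowest term gives $\varepsilon_1,\dots,\varepsilon_m\in\{0,\pm1\}$ such that the dyadic rational
\[
\theta=1-\sum_{j=1}^m\varepsilon_jD^{-2j}>0
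\]
has a numerator divisible by $p$. Consider the weakly coupled system of size $2m+1$ given by
\[
w_1=\frac{z+g_1}{D},\qquad w_{j+1}=\frac{w_j}{D}\quad(1\le j<m),\qquad g_j=\frac{\varepsilon_jw_j+g_{j+1}}{D}\quad(1\le j\le m),
\]
where $g_{m+1}$ stands for $0$. Its solution has $w_1=z/(D\theta)$. By Theorem \ref{thm:embed} with $z=\delta$, some matrix in $\cV^{N\times N}$ has a projection with an entry whose reduced denominator is divisible by $p$.

The rationals whose denominators are prime to $p$ contain $\cV$, and they are closed under $+,-,\times,\max$. Hence $p$ divides the denominator of a constant of the program. This holds for every odd prime $p\le2^m$. By Chebyshev's estimate, the logarithm of the product of these primes is $\Omega(2^m)$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:apps}]
The matrix $X$ of Lemma \ref{lem:kkt} equals $(G+\Diag(u)+\one\one^\top-\mu\one^\top-\one\mu^\top)_+$ with $\mu=\frac12\one-v\ge0$, and all its row and column sums equal one. These are the optimality conditions for projecting $G+\Diag(u)+\one\one^\top$ onto the doubly substochastic matrices. The mass bound $N$ is redundant there.

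The portfolio polytope is $\{w\in\R^N\mid w\ge0,\ \one^\top w=1,\ \sum_{i\in\mathcal C}w_i\ge\eta\}$. By the optimality conditions, the support of the projection of $x$ is obtained by thresholding $x$ at one value on $\mathcal C$ and at another value off $\mathcal C$. Along a line, the coordinates of $x$ have $O(N^2)$ different orderings. So the projection visits the relative interiors of $O(N^4)$ faces. The preimage of each such relative interior is convex, and the projection is affine on it. There are thus $O(N^4)$ affine pieces along any line, whereas the tractable mapping in the proof of (b) has $2^k$.
\end{proof}

\end{document}
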